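# A NOTE ON THE EXACT COMPUTATIONAL PRICE OF A LOSS FUNCTION IN PROPER LEARNING

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A learner returns a fixed number of linear forms, pays a loss on their values, and competes with linear predictors whose values lie in a fixed bounded range. For compact output sets and continuous nonnegative losses that are regular at infinity, we determine the exact threshold of the excess risk attainable in polynomial time on all distributions. Every excess above the threshold is attained by a semidefinite program built from quadratic minorants of the loss. No excess below it is attainable unless NP ⊆ P/poly. We also show that tractability can replace convexity in Caponnetto's characterization of the squared loss. A continuous nonnegative loss on ℝ × ℝ whose target is the regression function is either the squared loss, up to a factor and a function of the output, or NP-hard to minimize approximately over linear predictors.

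---

Two things are asked of a loss function in regression: it should have the right target, and one should be able to minimize it. Caponnetto [4] proved that for unrestricted real outputs only the squared loss is convex and targets the regression function. Convexity, however, is only a sufficient condition for tractability. One would like to know how well a given loss can be minimized by *any* efficient algorithm.

Two examples suggest the answer. Write $I^V(w)=\int V(w\cdot x,y)\,d\rho(x,y)$ for the risk of a linear predictor. Suppose that a random vector $w$ has small risk on average, and that we know only its first two moments. For the squared loss, and for any convex loss, nothing is lost, since

$$I^V(\mathbb E w)\le \mathbb E\, I^V(w). \tag{1}$$

The amplitude loss of phase retrieval, $V^{am}(f,y)=(|f|-y)^2$ with $y\in[0,1]$, behaves differently. The mean is useless, because $w$ and $-w$ have the same risk. Instead, draw a centered Gaussian vector $w'$ with covariance $\frac2\pi\mathbb E\,ww^T$. With $q=\mathbb E(w\cdot x)^2$ we get

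$$\mathbb E\,V^{am}(w'\cdot x,y)=\tfrac2\pi(\sqrt q-y)^2+\big(1-\tfrac2\pi\big)y^2\le \mathbb E\,V^{am}(w\cdot x,y)+1-\tfrac2\pi. \tag{2}$$

We show that (1) and (2) are instances of one method, which is optimal among polynomial-time algorithms under the assumptions made precise below.

Hardness of proper learning is known for particular losses, such as those of halfspaces [8], intersections of halfspaces [11], a sigmoidal neuron [18] and ReLU networks [6]. Approximation guarantees are likewise known for particular losses [7]. For Gaussian inputs, general statistical query lower bounds follow from moment matching [5]. The model for our statement is Raghavendra's theorem [13] that one semidefinite program is optimal for every constraint satisfaction problem, which assumes the Unique Games Conjecture.

We avoid that conjecture by folding Smooth Label Cover over a linear subspace. This technique was used for learning in [11], and for sharp constants in geometric optimization in [9, 3]; see also [2]. Gaussian rounding and the constant $2/\pi$ in (2) are classical [12]. The new contribution is a matching algorithm and lower bound for a general pair of losses.

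Here is the setting. Fix integers $k,l\ge1$, a cube $K=[-R,R]^k$ and a compact set $Y\subset\mathbb R$. The competitor pays a continuous loss $U:K\times Y\to[0,\infty)$, and the learner pays a loss $V:\mathbb R^l\times Y\to[0,\infty)$. For a matrix $W$ put $I^V(W)=\int V(Wx,y)\,d\rho$, and similarly for $U$.

A *learner* is a randomized algorithm. It receives positive integers $d,D$ and independent examples from an unknown law $\rho$ on $\{x\in\mathbb R^d:|x|\le1\}\times Y$. In time polynomial in $d$ and $D$ it returns $W'\in\mathbb R^{l\times d}$.¹ It *attains excess* $c$ if

$$\mathbb E\,I^V(W')\le I^U(W)+c \tag{3}$$

for all $d,D,\rho$ and all $W\in\mathbb R^{k\times d}$ with $\|W\|_F\le D$ and $Wx\in K$ almost surely. The case $k=l$, $U=V$ is proper agnostic learning. Taking $U$ to be a multiple of $V$ describes approximation factors, and $l>k$ describes overparametrized models.

> ¹ Real data are supplied as rational approximations, to as many digits as the learner requests, at unit cost per digit. The learner may depend on $U,V,R$ and $c$.

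We call $V$ *tame* if there are vectors $\lambda_1,\dots,\lambda_N\in\mathbb R^l$ and a continuous function $\tilde V:[-\infty,\infty]^N\times Y\to[0,\infty]$ with

$$V(t,y)=\tilde V(\lambda_1\cdot t,\dots,\lambda_N\cdot t,y).$$

We call $V$ *admissible* if it is tame and satisfies two further conditions:

- $V(t,y)\le C(1+|t|^2)^p$ for some $C$ and some integer $p\ge1$;
- either $V$ is bounded, or $V(t,y_0)+V(-t,y_0)\to\infty$ as $|t|\to\infty$ for some $y_0$.

A continuous loss of polynomial growth is admissible if it tends to infinity with $|t|$, uniformly in $y$. For $l=1$ and finite $Y$, it is enough that it have limits, finite or not, at $\pm\infty$. Another example is $(g(t)-y)^2$, where $g$ is a fixed sigmoidal network or a fixed ReLU network with clipped output. For the latter, write $g$ as a maximum of minima of clipped affine functions.

Let $\mathcal P(K)$ be the weakly compact set of probability laws on $K$. For $\mu\in\mathcal P(K)$, let $m_\mu$ be its mean, $\Sigma_\mu$ its covariance, and $U(\mu,y)=\int U(t,y)\,d\mu(t)$. A *rounding* is a finite list $\theta=(A_0,\dots,A_r)$ of $l\times k$ matrices. Its cost is

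$$V(\theta;\mu,y)=\mathbb E\,V(Z,y),\qquad Z\sim\mathcal N\Big(A_0m_\mu,\ \sum_{j\ge1}A_j\Sigma_\mu A_j^T\Big). \tag{4}$$

The threshold will be

$$\gamma(U,V)=\inf_\nu\ \sup_{\mu\in\mathcal P(K),\,y\in Y}\Big(\int V(\theta;\mu,y)\,d\nu(\theta)-U(\mu,y)\Big), \tag{5}$$

where $\nu$ ranges over finitely supported laws on roundings. This number is finite, and it involves neither $d$ nor $\rho$.

The *moments* of $\mu$ are the pair $z_\mu=(\int t\,d\mu,\int tt^Td\mu)$. The loss $U$ enters (5) only through its envelope

$$\bar U(z,y)=\min\{U(\mu,y):z_\mu=z\},\qquad \min\emptyset=+\infty.$$

The envelope is lower semicontinuous, and it is convex in $z$. It is therefore the supremum of its affine minorants ([14], Theorem 12.1), which correspond to the quadratic polynomials lying below $U(\cdot,y)$ on $K$.

We first state three consequences of the theorems proved below. The first removes convexity from the result of [4].

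**Corollary 1.** *Let $V:\mathbb R\times\mathbb R\to[0,\infty)$ be continuous in its first argument. Suppose that for every law supported on at most two points, the mean minimizes the expected loss. Then either $V(f,y)=a(f-y)^2+b(y)$, or for every constant $c$ it is NP-hard to compute*

$$\inf_w\frac1n\sum_{i=1}^nV(w\cdot x_i,y_i)$$

*within additive error $c$ from rational data. Two output values, depending on $c$, suffice.*

The second shows that convexity is necessary for other targets too. Its hypothesis excludes trivial cases, such as losses for which $w=0$ is always optimal.

**Corollary 2.** *Let $k=l=1$, let $Y$ be finite, and let $V$ be admissible, with $U$ its restriction to $K\times Y$. Suppose that some $V(\cdot,y_0)$ has a unique minimizer $t_0$ on $[-\infty,\infty]$, and that $t_0$ is finite and nonzero. Assume* NP ⊄ P/poly. *Then every positive excess is attainable for every $R$ if and only if all the functions $V(\cdot,y)$ are convex.*

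The third gives the exact limit of what a fixed amount of overparametrization can achieve.

**Corollary 3.** *Let $Y\subset[0,1]$ and assume* NP ⊄ P/poly. *Consider all $l$ and all continuous $g:\mathbb R^l\to[0,1]$ for which $V_g(t,y)=(g(t)-y)^2$ is tame. The infimum of the excesses attainable with such a loss $V_g$ is*

$$\gamma^*=\sup_{\mu\in\mathcal P(K)}\ \min_{v\in[0,1]}\ \max_{y\in Y}\ \big((v-y)^2-\bar U(z_\mu,y)\big).$$

The main result is the following.

**Theorem 1.** *Let $U$ be continuous and $V$ admissible.*

*(i) Every excess $c>\gamma(U,V)$ is attainable.*

*(ii) If* NP ⊄ P/poly, *no excess $c<\gamma(U,V)$ is attainable.*

For example, the amplitude loss with $R\ge1$ has $\gamma=1-2/\pi$. The upper bound is (2): take $A_1=\sqrt{2/\pi}$, and let $A_0$ be a discretized centered Gaussian of variance $2/\pi$. For the lower bound, take $y=1$ and $\mu$ uniform on $\{\pm1\}$. This special case parallels the hardness of the little Grothendieck problem [3].

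The theorem does not decide the boundary value $c=\gamma$. Nor does it cover improper learners whose predictions use an unbounded number of linear forms, such as kernel methods [17].

*Proof of Theorem 1(i).* Write $\gamma=\gamma(U,V)$. Fix $\varepsilon>0$ and a law $\nu$ within $\varepsilon$ of the infimum in (5).

Let $\mathcal Z$ be the set of pairs $z=(m,q)$ with $q\succeq mm^T$. Using $m$ and $q-mm^T$ in place of $m_\mu$ and $\Sigma_\mu$ in (4), and averaging over $\nu$, defines a continuous function $F$ on $\mathcal Z\times Y$. It satisfies

$$F(z,y)\le \bar U(z,y)+\gamma+\varepsilon,\qquad F(z,y)\le C_1(1+\operatorname{tr}q)^p. \tag{6}$$

The set $\mathcal Z_0=\{z\in\mathcal Z:\operatorname{tr}q\le kR^2+1\}$ is compact. Round each $y$ to a point $\hat y$ of a finite subset of $Y$, so fine that $U$ on $K$ and $F$ on $\mathcal Z_0$ change by at most $\varepsilon$.

By (6), for each $\hat y$ and each $z\in\mathcal Z_0$, some affine minorant $P$ of $\bar U(\cdot,\hat y)$ satisfies $F(z,\hat y)<P(z)+\gamma+2\varepsilon$. By compactness, a finite family $\mathcal Q_{\hat y}$ of such minorants serves all of $\mathcal Z_0$. Define

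$$L(z,y)=\max\Big\{\max_{P\in\mathcal Q_{\hat y}}P(z),\ \ C_2(\operatorname{tr}q-kR^2)_+^p\Big\}.$$

This function is convex in $z$. By (6), we can take $C_2$ so large that the last term exceeds $F-\gamma$ on $\mathcal Z\setminus\mathcal Z_0$. Then

$$F(z,y)\le L(z,y)+\gamma+3\varepsilon\quad(z\in\mathcal Z),\qquad L\big((t,tt^T),y\big)\le U(t,y)+\varepsilon\quad(t\in K). \tag{7}$$

Identify $k\times d$ matrices with vectors of $\mathbb R^{kd}$ by stacking their rows. Consider the compact convex set

$$\mathcal C=\{(\bar W,Q):\ Q\succeq \operatorname{vec}\bar W(\operatorname{vec}\bar W)^T,\ \operatorname{tr}Q\le D^2\}.$$

Let $Q_{ab}$ be the $d\times d$ blocks of $Q$, and put $z(x)=\big(\bar Wx,(x^TQ_{ab}x)_{a,b}\big)$. This pair belongs to $\mathcal Z$ and is linear in $(\bar W,Q)$. A competitor $W$ gives the point $(W,\operatorname{vec}W(\operatorname{vec}W)^T)$ of $\mathcal C$. Hence, by (7),

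$$\min_{\mathcal C}\int L(z(x),y)\,d\rho\le I^U(W)+\varepsilon .$$

The set $\mathcal C$ has diameter $O(D^2)$. On it, the integrand is convex and $O(D^{2p})$-Lipschitz. The average of $n$ projected stochastic subgradient iterates therefore has expected suboptimality $O(D^{2p+2}/\sqrt n)$ ([16], Chapter 14). Each projection is a semidefinite program. So in polynomial time we find $(\bar W,Q)\in\mathcal C$ with expected objective at most $I^U(W)+2\varepsilon$.

Now draw $\theta$ from $\nu$, and draw independent centered Gaussian $k\times d$ matrices $\Gamma_j$ with covariance $Q-\operatorname{vec}\bar W(\operatorname{vec}\bar W)^T$. Return

$$W'=A_0\bar W+\sum_{j\ge1}A_j\Gamma_j .$$

Given $(\bar W,Q)$, we have $\mathbb E\,V(W'x,y)=F(z(x),y)$ for every $(x,y)$. By (7), the excess is at most $\gamma+5\varepsilon$.² ∎

> ² The algorithm stores finitely many constants and never evaluates $U$ or $V$. Finite precision is harmless, since $L$ is Lipschitz with a polynomial constant, and (7) uses only uniform continuity on $\mathcal Z_0$ and the growth bound outside it.

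The lower bound starts from Smooth Label Cover [10]. An instance is a regular graph together with a map $\phi_{e,v}:[n]\to[n']$ for every edge $e$ and each endpoint $v$ of $e$. A labeling $v\mapsto i(v)\in[n]$ *satisfies* $e=uv$ if $\phi_{e,u}(i(u))=\phi_{e,v}(i(v))$. We use the following theorem of [9], in the form stated in [3].

*For all $\zeta,\sigma>0$ there are integers $n,n'$, and an integer $b$ depending only on $\zeta$, for which it is NP-hard to distinguish*

- *positive instances, in which some labeling satisfies every edge, from*
- *negative instances, in which every labeling satisfies less than a fraction $\zeta$ of the edges.*

*This holds for instances with the following properties.*

*(a) For every $v$ and all $i\ne i'$, at most a fraction $\sigma$ of the edges $e$ at $v$ have $\phi_{e,v}(i)=\phi_{e,v}(i')$.*

*(b) Every fiber of every $\phi_{e,v}$ has at most $b$ elements.*

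*(c) A set containing a fraction $\delta$ of the vertices spans at least a fraction $\delta^2/2$ of the edges.*

Call a family $(c_{v,i})$ of vectors or matrices *consistent* if

$$\sum_{i:\ \phi_{e,u}(i)=j}c_{u,i}=\sum_{i:\ \phi_{e,v}(i)=j}c_{v,i}\qquad\text{for all } e=uv,\ j\in[n']. \tag{8}$$

The next lemma follows the decoding argument of [3]. We need a version without normalization, because the learner's weights are unrestricted.

**Lemma 1.** *Given $\tau,\delta\in(0,1)$, one can choose $\zeta,\sigma$ so that the following holds in every negative instance. For every consistent family of vectors, all but a fraction $\delta$ of the vertices satisfy*

$$\max_i|c_{v,i}|\le\tau\|c_v\|,\qquad\text{where } \|c_v\|^2=\sum_i|c_{v,i}|^2. \tag{9}$$

*Proof.* Take $\zeta=\delta^2\tau^4/64$, which determines $b$, and then $\sigma=\delta^2\tau^4/(1024\,b^4)$. Suppose that at least a fraction $\delta$ of the vertices violate (9). For each of them put

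$$S_v=\{i:|c_{v,i}|\ge\tau\|c_v\|/2\},\qquad T_v=\{i:|c_{v,i}|\ge\tau\|c_v\|/(4b)\}.$$

Then $1\le|S_v|\le4/\tau^2$ and $|T_v|\le16b^2/\tau^2$.

Call an edge $e$ *good* if each of its endpoints $v$ violates (9) and has $\phi_{e,v}$ injective on $T_v$. By (a), injectivity fails on at most a fraction $\sigma(16b^2/\tau^2)^2=\delta^2/4$ of the edges. By (c), at least a fraction $\delta^2/4$ of the edges are good.

Let $e=uv$ be good, with $\|c_u\|\ge\|c_v\|$. Choose $i$ with $|c_{u,i}|>\tau\|c_u\|$, and let $j=\phi_{e,u}(i)$. The other members of this fiber lie outside $T_u$. By (b), the left side of (8) has norm greater than $\frac34\tau\|c_u\|\ge\frac34\tau\|c_v\|$.

On the right side of (8), the indices outside $T_v$ contribute at most $\frac14\tau\|c_v\|$, and at most one index lies in $T_v$. That index must therefore exist, and it belongs to $S_v$.

Label each violating vertex by an independent uniform element of $S_v$, and the other vertices arbitrarily. Every good edge is satisfied with probability at least $\tau^4/16$. So some labeling satisfies at least a fraction $\zeta$ of the edges, a contradiction. ∎

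The second lemma is a form of Lindeberg's argument. It is where tameness is needed.

**Lemma 2.** *Let $V$ be bounded and tame, and let $\varepsilon>0$. There is $\eta>0$ with the following property. Let $S=\sum_iX_i$ be a finite sum of independent bounded random vectors in $\mathbb R^l$, and let $Z$ be Gaussian with the same mean and covariance. If*

$$\sum_i\mathbb E\,|\lambda_j\cdot(X_i-\mathbb EX_i)|^3\le\eta\operatorname{Var}(\lambda_j\cdot S)^{3/2}\qquad(1\le j\le N), \tag{10}$$

*then $|\mathbb E\,V(S,y)-\mathbb E\,V(Z,y)|\le\varepsilon$ for all $y$.*

*Proof.* Truncating $\tilde V$ at $\sup V$, we may assume that it is bounded. Let $h(s)=1/(1+e^{-s})$. By the Weierstrass theorem, $\tilde V(s,y)$ is uniformly within $\varepsilon/4$ of a polynomial in $h(s_1),\dots,h(s_N)$ and $y$. Each monomial in the $h(s_j)$ is an average of indicators of orthants $\{s:s_j>u_j\text{ for all }j\}$. It is thus enough to show that the orthant probabilities of $(\lambda_j\cdot S)_j$ and $(\lambda_j\cdot Z)_j$ differ by $O(\eta^{1/4})$, with a constant depending only on $N$.

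A coordinate of variance zero is the same constant in both vectors, and can be discarded. Center the other coordinates and scale each to variance one. This maps orthants to orthants.

The indicator of an orthant lies between two smooth $[0,1]$-valued functions with third derivatives $O(\omega^{-3})$, which differ only where some $|s_j-u_j|\le\omega$. That event has Gaussian probability $O(\omega)$, by a union bound over the coordinates.

Now replace the $X_i$, one at a time, by independent Gaussian vectors with the same means and covariances. The Taylor terms of order at most two cancel. The third absolute moment of a centered Gaussian is at most twice that of any centered variable with the same variance. So by (10), the expectation of each smooth function changes in total by $O(\eta\omega^{-3})$. Take $\omega=\eta^{1/4}$. ∎

We can now describe the hard distributions. Fix a probability law $\pi$ on $\mathcal P(K)\times Y$ and an instance of Smooth Label Cover. Let $\mathbb R^d$ be the space of all families $(c_{v,i})$ of vectors in $\mathbb R^k$, and let $\Pi$ be the orthogonal projection onto the consistent families. The matrix $\Pi$ is rational and computable in polynomial time. Fix an integer $J\ge R\sqrt{nk}$. The law $\rho$ is sampled as follows.

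1. Draw $(\mu,y)$ from $\pi$, and then draw $\xi_1,\dots,\xi_n$ independently from $\mu$.
2. Draw a uniform vertex $v$. Let $x^0$ be the family equal to $\xi_i$ at $(v,i)$, for $i\in[n]$, and to zero elsewhere.
3. Output $(x,y)$ with $x=\Pi x^0/J$. Note that $|x|\le1$.

**Theorem 2.** *Let $V$ be bounded and tame, and let $\pi$ and $\varepsilon>0$ be given. For suitable $\zeta,\sigma$ the following hold.*

*In a positive instance, some $W\in\mathbb R^{k\times d}$ with $\|W\|_F\le Jd$ has $Wx\in K$ almost surely and*

$$I^U(W)=\int U(\mu,y)\,d\pi .$$

*In a negative instance, every $W'\in\mathbb R^{l\times d}$ has*

$$I^V(W')\ge\inf_\theta\int V(\theta;\mu,y)\,d\pi-\varepsilon .$$

*Proof.* Suppose that the labeling $i(\cdot)$ satisfies every edge. Let $W$ have the block $J\cdot\mathrm{Id}_k$ at each position $(v,i(v))$, and zero blocks elsewhere. Its rows are consistent, so $W\Pi=W$ and $Wx=\xi_{i(v)}$. This proves the first claim.

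For the second, take $\eta$ from Lemma 2 with accuracy $\varepsilon/3$. Put

$$\kappa(\mu)=\int|\Sigma_\mu^{-1/2}(t-m_\mu)|^3\,d\mu(t)<\infty,$$

where the inverse is taken on the range of $\Sigma_\mu$. That range contains $t-m_\mu$ almost surely. Choose $\kappa_0>\eta$ with $\|V\|_\infty\,\pi(\kappa>\kappa_0)\le\varepsilon/3$. Apply Lemma 1 with $\tau=\eta/\kappa_0$ and with $\delta$ so small that $N\delta\|V\|_\infty\le\varepsilon/3$.

Given $W'$, let $a_{v,i}$ be the $l\times k$ blocks of $W'\Pi/J$. They form a consistent family. Conditionally on $v$ and $(\mu,y)$,

$$W'x=\sum_ia_{v,i}\xi_i .$$

The Gaussian vector with the same mean and covariance is the one in (4) for the rounding

$$\theta_v=\Big(\sum_ia_{v,i},\ a_{v,1},\dots,a_{v,n}\Big),$$

which does not depend on $(\mu,y)$.

Fix $\mu$ with $\kappa(\mu)\le\kappa_0$, and fix $j\le N$. The vectors $c_{v,i}=\Sigma_\mu^{1/2}a_{v,i}^T\lambda_j$ are consistent, by linearity. The variable $\lambda_j\cdot a_{v,i}(\xi_i-m_\mu)$ has variance $|c_{v,i}|^2$ and third absolute moment at most $\kappa_0|c_{v,i}|^3$. Hence (9) implies (10) for this $j$.

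By Lemma 1, condition (10) thus holds for all $j$ outside a fraction $N\delta$ of the vertices. Apply Lemma 2 and integrate over $v$ and $\pi$. The error in that lemma, the exceptional vertices and the exceptional laws $\mu$ each cost at most $\varepsilon/3$. Therefore

$$I^V(W')\ge\mathbb E_v\int V(\theta_v;\mu,y)\,d\pi-\varepsilon ,$$

and the claim follows. ∎

*Proof of Theorem 1(ii).* The loss $V^M=\min(V,M)$ is bounded and tame. We first show that

$$\gamma(U,V^M)\to\gamma(U,V)\qquad(M\to\infty). \tag{11}$$

Clearly $\gamma(U,V^M)\le\gamma(U,V)$, and only unbounded $V$ needs an argument.

Consider the $2k$ point masses at $\pm Re_a$ and the uniform law on $K$. Let $S_M(\theta)$ be the sum of $V^M(\theta;\mu,y_0)$ over these $2k+1$ laws, and put $|\theta|^2=\sum_j\|A_j\|_F^2$. If $|\theta|$ is large, then either some $|A_0e_a|$ is large, or the centered Gaussian attached to the uniform law has large variance in some direction. In the second case it lies outside a prescribed ball with probability at least $1/2$. Moreover,

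$$V^M(t,y_0)+V^M(-t,y_0)\ge\min\{M,\ V(t,y_0)+V(-t,y_0)\}.$$

So for every $\Lambda$ there is $r_0$ such that $S_M(\theta)\ge\Lambda/4$ whenever $|\theta|>r_0$ and $M\ge\Lambda$.

Let $\nu$ be within $\varepsilon\le1$ of the infimum defining $\gamma(U,V^M)$. Then

$$\int S_M\,d\nu\le(2k+1)\big(\max U+\gamma(U,V)+1\big),$$

so $\nu(|\theta|>r_0)=O(1/\Lambda)$. Moving this mass to $\theta=0$ increases the supremum in (5) by $O(1/\Lambda)$. On $|\theta|\le r_0$ the means and covariances in (4) are bounded, so polynomial growth gives $V^M(\theta;\mu,y)\to V(\theta;\mu,y)$ uniformly. Thus

$$\gamma(U,V)\le\liminf_M\gamma(U,V^M)+\varepsilon+O(1/\Lambda),$$

which proves (11).

Now suppose that a learner attains $c<\gamma(U,V)$. It also attains $c$ for every $V^M$. By (11) we may assume that $V$ is bounded and that $\gamma=\gamma(U,V)\ge c+4\varepsilon$ for some $\varepsilon>0$.

As $\nu$ varies, the functions of $(\mu,y)$ in parentheses in (5) form a convex subset of $C(\mathcal P(K)\times Y)$. This subset is disjoint from the open convex set of functions with maximum less than $\gamma$. A separating functional is positive, because the open set is stable under subtracting nonnegative functions. The Hahn–Banach and Riesz theorems therefore give a probability law $\pi$ with

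$$\int V(\theta;\mu,y)\,d\pi\ge u+\gamma\quad\text{for all }\theta,\qquad\text{where } u=\int U(\mu,y)\,d\pi .$$

Apply Theorem 2 to this $\pi$, and run the learner on $\rho$ with $D=Jd$. In a negative instance, every output has risk at least $u+c+3\varepsilon$. In a positive instance, the expected risk is at most $u+c$. By Markov's inequality, the risk is then at most $u+c+\varepsilon$ with probability bounded away from zero.

The risk of an output can be estimated to within $\varepsilon/2$ from fresh examples, using a fixed polynomial approximation of $\tilde V$ as in Lemma 2. Polynomially many repetitions therefore distinguish the two kinds of instance with exponentially small error.

This procedure uses coin flips and independent copies of $(y,\xi_1,\dots,\xi_n)$, whose law does not depend on the instance. By a union bound, as in [1], one outcome of these random choices is correct for all instances of a given size. Only polynomially many digits of that outcome, and of the vectors $\lambda_j$, are read. Supplying them as advice gives NP ⊆ P/poly. ∎

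It remains to derive the corollaries.

*Proof of Corollary 1.* We first recover Savage's representation [15] under our hypotheses. A finitely supported law with mean $f$ is a mixture of laws with mean $f$ on at most two points. So $f$ minimizes its expected loss.

Let $e$ be a signed measure on three points, with total mass zero and first moment zero. Given $f_0$, choose a finitely supported law $\mu$ with mean $f_0$ that charges these three points. Choose also a signed measure $\chi$ on its support, with mass zero and first moment one. For small $\eta>0$ and $f$ near $f_0$, the measures $\mu\pm\eta e$ and $\mu+(f-f_0)\chi$ are probability laws, with means $f_0$ and $f$ respectively. Writing $\Delta_f(y)=V(f,y)-V(f_0,y)$, we obtain

$$\eta\Big|\int\Delta_f\,de\Big|\le\int\Delta_f\,d\mu\le-(f-f_0)\int\Delta_f\,d\chi=o(|f-f_0|).$$

Hence $\int V(f,y)\,de(y)$ has derivative zero everywhere, and is constant in $f$. It follows that $V(f,y)-V(0,y)$ is affine in $y$:

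$$V(f,y)=V(0,y)+H(f)-y\psi(f), \tag{12}$$

where $H$ and $\psi$ are continuous and vanish at $0$. The hypothesis for point masses gives $H\ge0$ and, for $f<f'$,

$$f\,(\psi(f')-\psi(f))\le H(f')-H(f)\le f'\,(\psi(f')-\psi(f)). \tag{13}$$

Thus $\psi$ is nondecreasing, and $V(\cdot,y)$ is monotone on each side of $y$. In particular, every truncation of $V$ is tame on every finite set of outputs.

If $\psi(f)=2af$, then (13) gives $H(f)=af^2$, and $V$ has the stated form. Otherwise $\psi$, being monotone on $\mathbb R$, is not a polynomial of degree at most two. By continuity, one of its third differences at rational points $t,t+h,t+2h,t+3h$ is nonzero. The laws

$$\tfrac14\delta_t+\tfrac34\delta_{t+2h}\qquad\text{and}\qquad\tfrac34\delta_{t+h}+\tfrac14\delta_{t+3h}$$

have the same mean and variance. Name them $\mu_+$ and $\mu_-$ so that $\Delta=\int\psi\,d(\mu_+-\mu_-)>0$, and let $K$ contain their supports.

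As in [4], we now use the unboundedness of the outputs. For a large integer $y_*$, let $\pi$ be uniform on $(\mu_+,y_*)$ and $(\mu_-,-y_*)$. Put $b_*=\frac12(V(0,y_*)+V(0,-y_*))$ and $M=2b_*$. By (12),

$$\tfrac12\big(V^M(f,y_*)+V^M(f,-y_*)\big)\ge b_*\qquad\text{for all } f .$$

Every rounding assigns the same Gaussian law to $\mu_+$ and $\mu_-$. Apply Theorem 2 to $V^M$, with $U=V$ and $\varepsilon=1$. In negative instances, every $w$ has $I^V(w)\ge b_*-1$. In positive instances, some $w$ has

$$I^V(w)=b_*+\tfrac12\int H\,d(\mu_++\mu_-)-\tfrac12y_*\Delta .$$

The gap exceeds $2c$ when $y_*$ is large. Finally, $\rho$ is the uniform law on a list of rational examples, with $2\cdot4^n$ entries per vertex, and this list is computable in polynomial time. ∎

*Proof of Corollary 2.* If every $V(\cdot,y)$ is convex, the rounding consisting of $A_0=1$ alone gives $\gamma\le0$, by Jensen's inequality. Theorem 1(i) then applies.

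Conversely, by Theorem 1(ii) we may suppose that $\gamma\le0$ for every $R$. A rounding sends a law with mean $m$ and variance $s^2$ to the law of $\alpha m+\beta sG$, where $G$ is standard normal, $\alpha=A_0$ and $\beta\ge0$. Choose laws $\nu_n$ for which the supremum in (5), with $R=n$, is at most $1/n$.

Testing with $(\delta_{t_0},y_0)$ shows that $\alpha\to1$ in probability. Along a subsequence, $\beta$ converges in law in $[0,\infty]$. Since $V$ is nonnegative and continuous on $[-\infty,\infty]$, the limit satisfies

$$\mathbb E\,V(m+\beta sG,y)\le\int V(t,y)\,d\mu(t) \tag{14}$$

for every $y$ and every finitely supported $\mu$ with mean $m$ and variance $s^2>0$.

Take $y=y_0$ and $\mu=(1-\eta)\delta_{t_0}+\eta\delta_{t_0+1}$, with $\eta\to0$. The right side of (14) exceeds $V(t_0,y_0)$ by $O(s^2)$. Outside $(t_0-1,t_0+1)$, the function $V(\cdot,y_0)$ exceeds $V(t_0,y_0)$ by at least a positive constant. Therefore

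$$\mathbb P(\beta|G|>u)=O(u^{-2})\qquad(u\to\infty). \tag{15}$$

Fix $y$, and let $v$ be the convolution of $V(\cdot,y)$ with a smooth compactly supported probability density. Then $v$ is smooth and nonnegative, and it satisfies (14). It suffices to prove that every such $v$ is convex.

Put $E_m(u)=\frac12(v(m+u)+v(m-u))-v(m)$. Apply (14) to the two-point law with mean $m$ and mass $\eta$ at $m+h$, and let $\eta\to0$. This gives

$$\limsup_{s\to0}\ s^{-2}\,\mathbb E\,E_m(\beta sG)\le\frac{v(m+h)-v(m)-hv'(m)}{h^2}\qquad(h\ne0). \tag{16}$$

If $v''\le0$ everywhere, then $v$ is constant, being nonnegative. Otherwise choose $m$ with $v''(m)>0$. Near zero, $E_m(u)$ is at least a positive multiple of $u^2$, and everywhere $E_m\ge-v(m)$. So (15), (16) and monotone convergence show that $\mathbb E\beta^2<\infty$.

For arbitrary $m$ we have $E_m(u)\ge-C_mu^2$ with some constant $C_m$. Fatou's lemma and (16) now give

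$$\tfrac12\,\mathbb E\beta^2\ v''(m)\le\tfrac12v''(m)+\tfrac h6v'''(m)+O(h^2).$$

Hence $(1-\mathbb E\beta^2)\,v''\ge0$ everywhere, and $\mathbb E\beta^2\le1$. If $\mathbb E\beta^2<1$, then $v''\ge0$. If $\mathbb E\beta^2=1$, the two signs of $h$ force $v'''\equiv0$, and $v''$ is a positive constant. In both cases $v$ is convex. ∎

*Proof of Corollary 3.* By Theorem 1, we must show that $\inf_g\gamma(U,V_g)=\gamma^*$.

Fix $g$, $\nu$ and moments $z=z_\mu$. All laws with moments $z$ give the same mixture $Z$ of the Gaussians in (4). With $v=\mathbb E\,g(Z)$, Jensen's inequality gives $\mathbb E(g(Z)-y)^2\ge(v-y)^2$. For each $y$, test with a law attaining $\bar U(z,y)$. This shows that $\gamma(U,V_g)\ge\gamma^*$.

Conversely, fix $\varepsilon>0$. Since $\bar U$ is lower semicontinuous and $Y$ is compact, each $z_\mu$ has a neighborhood on which a single number $v\in[0,1]$ satisfies

$$(v-y)^2\le\bar U(z,y)+\gamma^*+\varepsilon\qquad\text{for all }y .$$

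This condition is convex in $v$, and the pairs $z_\mu$ form a compact set. A partition of unity gives a continuous, compactly supported function $v(z)\in[0,1]$ that satisfies the condition at every $z_\mu$.

For $t_0,\dots,t_r\in\mathbb R^k$ put

$$g(t_0,\dots,t_r)=v\Big(t_0,\ t_0t_0^T+\frac1r\sum_{j=1}^rt_jt_j^T\Big).$$

This function has compact support, so $V_g$ is tame. Let $A_j$ be the inclusion of $\mathbb R^k$ as the $j$-th block. Then in (4) we have $t_0=m_\mu$, while $t_1,\dots,t_r$ are independent with law $\mathcal N(0,\Sigma_\mu)$. As $r\to\infty$, the argument of $v$ tends to $z_\mu$ in probability, uniformly in $\mu$. Hence $\gamma(U,V_g)\le\gamma^*+2\varepsilon$ for large $r$. ∎
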